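\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{feature}{Feature}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Design Procedure}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\TC}{\mathsf C}
\newcommand{\TP}{\mathsf P}
\newcommand{\pt}[1]{\par\medskip\noindent\underline{\textit{(#1)}}\ }

\begin{document}
\title{Event-Triggered Distributed Stabilization of Linear Agents under Denial of Service:\\ An Exact Condition for Arbitrarily Strong Couplings with Small Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-layer multiagent system, uncertain couplings act on the agent layer while denial of service (DoS) attacks interrupt the control layer. Existing designs trade one abnormality against the other. We determine when no trade is needed. The $N$ agents have known linear dynamics, measure their own states, and are coupled only through gain-bounded uncertainties, possibly unmatched and delayed. They communicate without delay over an arbitrary directed graph and can detect attacks. We give a finite algebraic condition on the two layers. If it holds, one Zeno-free event-triggered protocol achieves a fixed exponential rate for every coupling gain and every DoS duty cycle below one, provided that the retry period and the coupling delay satisfy an explicit smallness condition. If it fails, then for any rate, any positive delay bound, and any positive duty cycle, a large enough gain defeats all deterministic causal protocols, as long as attacks may come in bursts of $N$. An example shows that this converse is false for zero delay.
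\end{abstract}

\section*{Introduction}
An interconnected multiagent system (MAS) can be disturbed in its physical (agent) layer and in its cyber (control) layer. The following work treats the two layers as separate graphs and studies both abnormalities together:
\begin{itemize}
\item Rezaei V., ``Event-Triggered Distributed Stabilization of Interconnected Multiagent Systems with Abnormal Agent and Control Layers,'' and its theoretical analysis \cite{Rezaei}.
\end{itemize}
That design succeeds if a validation matrix is positive definite and the denial of service (DoS) level is below a ratio of Lyapunov rates. When it does not succeed, one cannot tell whether the fault lies with the method, the control layer, or the agents.

Other results for interconnected systems under attack are also sufficient conditions \cite{FTD,WLPZ,RJS}. For a single, exactly known linear plant, predictors attain the largest possible tolerance \cite{FT} in the DoS model of \cite{DT}. Stabilization against arbitrarily large uncertainty is a classical problem when there are no attacks. It has been treated by invariant subspaces \cite{WW}, by quadratic Lyapunov functions \cite{Wei}, and, for decentralized control, by sufficient conditions on the interconnection pattern \cite{Siljak}.

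In this paper, we characterize the two-layer MASs that can be stabilized under DoS at every coupling gain, with a decay rate that does not depend on the gain. The couplings may have a small unknown delay, and attacks may come in bursts of $N$. The answer is all or nothing: such a system tolerates either every duty cycle below one or no positive duty cycle. To our knowledge, no necessary and sufficient condition was available for this problem.

Our setting differs from \cite{Rezaei} in that messages may be relayed, and an attack does not interrupt an agent's own feedback loop. The positive result covers the memoryless couplings of \cite{Rezaei}. The converse needs a positive delay bound, however small. We do not compute the best DoS tolerance at one fixed gain, and we do not treat measurement noise.

Several tools are borrowed. Our elementary tests refine almost disturbance decoupling \cite{Willems}, written in the frequency domain as in \cite{Hautus}. Assigning one closed-loop response to each disturbance source is the viewpoint of \cite{WMD}. Integrate-and-fire communication is used for practical stabilization in \cite{Petri}. Building a destabilizing perturbation piece by piece is familiar from \cite{KP}, and the nested search in Subpart~3.1 resembles the solution of parity games \cite{Zielonka}.

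\section*{Overview and Theoretical Analysis}
Let $\V=\{1,\dots,N\}$ index heterogeneous agents of arbitrary orders:
\begin{equation}\label{eq:agent}
\dot x_i=A_ix_i+B_{u_i}u_i+B_{f_i}w_i,\qquad z_i=Z_ix,\qquad x=\mathrm{col}(x_i).
\end{equation}
All matrices are known, each $(A_i,B_{u_i})$ is stabilizable, and, without loss of generality, each $B_{f_i}$ has full column rank. The couplings $w_i$ are unknown measurable signals with
\begin{equation}\label{eq:unc}
\|w_i(t)\|\le\gamma\max_{t-h\le s\le t}\|z_i(s)\|.
\end{equation}
Here and below, windows of past times are intersected with $[0,\infty)$. The agent layer of \cite{Rezaei} has $Z_ix=C_{z_i}\sum_ja^a_{ij}x_j$ and $w_i=f_i(z_i,t)$, which corresponds to $h=0$. A positive $h$ allows a time-varying delay in $f_i$. We write \eqref{eq:agent} as
\[
\dot x=Ax+Bu+\textstyle\sum_jE_jw_j
\]
with $A$ and $B$ block diagonal. For $S\subseteq\V$, the matrix $Z_S$ stacks the $Z_i$ with $i\in S$.

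The control layer is a directed graph $\mathcal G_c$ on $\V$. During an attack, only a protected subgraph $\mathcal G_p$ works, and it may have no edges. Let $R_j$ and $R_j^p$ be the sets of agents reachable from $j$ in $\mathcal G_c$ and $\mathcal G_p$, including $j$.

Each attack is a point or an interval $[a,b)$. Let $\Xi$ be the union of the attacks, and let $n(\tau,t)$ count those that start in $[\tau,t]$. As in \cite{DT,Rezaei}, a DoS class $\D=(\pi_f,\tau_f,\pi_d,\tau_d)$, with $\pi_f,\pi_d\ge0$, $\tau_f>0$, and $\tau_d>1$, is defined by two features.

\begin{feature}[DoS frequency]
$n(\tau,t)\le\pi_f+(t-\tau)/\tau_f$ for all $t\ge\tau\ge0$.
\end{feature}
\begin{feature}[DoS duration]
$|\Xi\cap[\tau,t]|\le\pi_d+(t-\tau)/\tau_d$ for all $t\ge\tau\ge0$.
\end{feature}

A \emph{protocol} is any family of deterministic causal local controllers, possibly nonlinear, adaptive, or hybrid. Each may use the time, the attack status, its own state, and messages received over working links. Messages may be relayed without delay. We require well-posedness: the trajectory is determined by $(x(0),w,\Xi)$ and can be continued as long as \eqref{eq:unc} holds.

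A run is \emph{admissible} if it satisfies \eqref{eq:unc} and Features 1 and 2. A protocol \emph{has rate $\sigma$ for $(\gamma,h,\D)$} if, for each $x(0)$, there is $b_\star$ such that every admissible run satisfies
\begin{equation}\label{eq:goal}
\|x(t)\|\le b_\star e^{-\sigma t}\qquad\forall t\ge0.
\end{equation}

We now state the condition. A \emph{response of agent $j$ on $R\subseteq\V$} is a pair $(X,V)$ of real rational matrices, not necessarily proper, whose block rows vanish outside $R$ and which satisfy
\[
(sI-A)X(s)=BV(s)+E_j.
\]
It describes how the agents in $R$ may react to an impulse in $w_j$. It is \emph{stable} if it has no finite pole with $\mathrm{Re}\,s\ge0$. For $U\subseteq S\subseteq T\subseteq\V$, we define one test for each graph:
\begin{itemize}
\item $\TC_j(S,T)$: some stable response of $j$ on $R_j$ has $Z_SX=0$ and $Z_TX$ polynomial.
\item $\TP_j(U,S,T)$: some response of $j$ on $R_j^p$ has $Z_UX=0$, $Z_SX$ strictly proper, and $Z_TX$ proper.
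\end{itemize}
In the first test, the impulse is invisible to $S$ and leaves no tail in $T$. In the second, it is invisible to $U$ and is not differentiated on its way to $T$. The second test does not ask for stability.

\begin{definition}
A \emph{step} is a pair $(U,T)$ with $U\subsetneq T$. Given a listing $j_1,\dots,j_m$ of $T\setminus U$, put $S_r=U\cup\{j_1,\dots,j_r\}$.
\begin{itemize}
\item It is a \emph{C-step} if some listing satisfies $\TC_{j_r}(S_r,T)$ for all $r$.
\item It is a \emph{P-step} if some listing satisfies $\TP_{j_r}(U,S_r,T)$ for all $r$.
\item It is \emph{resilient} if it is a C-step and some chain $U=W_0\subsetneq\dots\subsetneq W_p=T$ consists of P-steps $(W_{r-1},W_r)$.
\end{itemize}
A \emph{certificate} is a chain from $\emptyset$ to $\V$ that consists of resilient steps.
\end{definition}

\begin{procedure}
Fix a certificate, a retry period $t_{dos}>0$, and a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral one.
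\begin{enumerate}
\item \emph{Gains.} Let $(X_j,V_j)$ and $(Y_j,V'_j)$ be the responses that pass agent $j$'s C-test and P-test in the certificate. Choose a scalar polynomial $d_j\ne0$ such that
\[
(M_j,M'_j)=d_j\,(Y_j-X_j,\;V'_j-V_j)
\]
is polynomial. Choose $K=\mathrm{diag}(K_i)$ and $\sigma>0$ such that the eigenvalues of $A+BK$ and the poles of all $(X_j,V_j)$ have real part below $-\sigma$.

\item \emph{Scaling.} Multiply $x,u,w,z$ by $e^{\sigma t}$. This replaces $A$ by $A+\sigma I$, $s$ by $s-\sigma$ in the functions above, and $\gamma$ by $\gamma e^{\sigma h}$. The certificate remains valid and $A+BK$ remains Hurwitz. In the rest of this procedure and in Parts~1 and~2 of the proof, the old symbols denote the scaled quantities.

\item \emph{Triggering.} Agent $j$ computes integrals of $w_j$ from $x_j$, $u_j$, and \eqref{eq:agent}. With $t_0^j=0$, it uses
\begin{equation}\label{eq:ets}
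t^j_{k+1}=\inf\Big\{t>t_k^j:\ \Big\|\int_{t_k^j}^tw_j\Big\|^2\ge\min\{1,\,t-t_k^j\}\Big\}.
\end{equation}
At $\theta=t^j_{k+1}$, it releases the \emph{packet} $(\theta,\omega)$, where $\omega=\int_{t_k^j}^\theta w_j$. The \emph{width} and the \emph{pulse} of the packet are
\[
\delta=\|\omega\|^2=\min\{1,\theta-t_k^j\},\qquad \hat w(t)=\frac{\omega}{\delta}\,\varphi\Big(\frac{t-\theta}{\delta}\Big).
\]

\item \emph{Delivery.} The packet reaches $R_j^p$ at time $\theta$ and all of $R_j$ at time $\theta'$. If $\theta\notin\Xi$, then $\theta'=\theta$. Otherwise, $\theta'$ is the first later multiple of $t_{dos}$ outside $\Xi$.

\item \emph{Planning.} Put $\psi=0$ if $\theta\notin\Xi$, and $\psi(t)=\int_{(t-\theta')/\delta}^\infty\varphi$ otherwise. With $\partial=d/dt$, and with rational functions of $\partial$ acting causally, the \emph{plan} of the packet is
\begin{equation}\label{eq:plan}
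(\chi,\upsilon)=(X_j,V_j)(\partial)\,\hat w+(M_j,M'_j)(\partial)\big[\psi\cdot d_j^{-1}(\partial)\hat w\big].
\end{equation}

\item \emph{Control.} Let $(\bar\chi,\bar\upsilon)$ be the sum of the plans of all packets, and apply $u=\bar\upsilon+K(x-\bar\chi)$.
\end{enumerate}
\end{procedure}

If $\|w_j\|\le\bar w$, the events \eqref{eq:ets} are at least $\min\{1,\bar w^{-2}\}$ apart. Thus, the procedure is well defined for every locally bounded $w$. The plan of a delayed packet equals $(Y_j,V'_j)(\partial)\hat w$ up to time $\theta'$, so it involves only $R_j^p$ until then. Hence, every agent can compute its own input. Since $(sI-A)M_j=BM_j'$, each plan satisfies
\begin{equation}\label{eq:plandyn}
\dot\chi=A\chi+B\upsilon+E_j\hat w.
\end{equation}
The procedure does not use $\gamma$, $h$, or $\D$.

\begin{theorem}\label{thm}
For the two-layer MAS described above:
\begin{enumerate}
\item If a certificate exists, the protocol of Design Procedure 1 has rate $\sigma$ for every $\gamma\ge0$, every $h\ge0$, and every class $\D$ such that
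\begin{equation}\label{eq:dos}
\frac1{\tau_d}+\frac{t_{dos}+Nh}{\tau_f}<1.
\end{equation}
\item In that case, the inter-event times of each agent have a positive lower bound that depends on $(x(0),\gamma,h,\D)$ but not on the run.
\item If no certificate exists, then for every $\sigma>0$, every $h>0$, and every class $\D$ with $\pi_f\ge N$ and $\pi_d>0$, there is $\gamma_0$ such that no protocol has rate $\sigma$ for $(\gamma_0,h,\D)$. The existence of a certificate is decided by $O(N^6)$ tests.
\item In the absence of DoS, let $h>0$. Some rate $\sigma>0$ is attainable for every $\gamma$ if and only if $\V$ has a listing with $\TC_{j_r}(S_r,S_r)$ for all $r$, where $S_r=\{j_1,\dots,j_r\}$.
\end{enumerate}
\end{theorem}

Thus, a certificate is necessary and sufficient whenever $\pi_f\ge N$, $\pi_d>0$, and $0<Nh<\tau_f(1-1/\tau_d)$, although it involves none of these parameters. For $h=0$, condition \eqref{eq:dos} reads $1/\tau_\star<1$ in the notation of \cite{Rezaei}.

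\begin{proof}
The four statements are proved in order.

\pt{Part 1} We must bound the scaled state. Throughout this part, bounds may depend on $(x(0),\gamma,h,\D)$, but not on the admissible run.

\pt{Subpart 1.1 - Basic estimates} Call a pulse \emph{active} on $[\theta,\theta+\delta]$. Fix an agent $j$, a time $t$, and an integer $a\ge0$. The active pulses with width in $(2^{-a-1},2^{-a}]$ were released in $[t-2^{-a},t]$, more than $2^{-a-1}$ apart. There are therefore at most two of them. Summing over $a$, any family of active pulses of one agent satisfies
\begin{equation}\label{eq:dyadic}
\sum\delta^{1/2}\le7,\qquad \sum\delta^{-1/2}\le C\max\delta^{-1/2}.
\end{equation}
Let $\rho_j(t)$ be the integral over $[0,t]$ of $w_j$ minus all pulses of agent $j$. A completed pulse cancels its packet's $\omega$, an active pulse leaves at most $\delta^{1/2}$, and the unreleased integral has norm at most one. Hence, $\|\rho_j\|\le8$. With $\rho=\sum_jE_j\rho_j$ and $\tilde x=x-\bar\chi$, equation \eqref{eq:plandyn} gives
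\[
\tfrac{d}{dt}(\tilde x-\rho)=(A+BK)(\tilde x-\rho)+(A+BK)\rho .
\]
So $\tilde x$ is bounded, however large the couplings are.

By \eqref{eq:dos}, we can choose $\epsilon\in(0,1)$ such that
\[
\ell=t_{dos}+\epsilon+N(h+2\epsilon)\quad\text{satisfies}\quad 1/\tau_d+\ell/\tau_f<1.
\]
A window of length $L$ has at most $\pi_f+1+L/\tau_f$ maximal DoS-free subintervals, of total length at least $L-\pi_d-L/\tau_d$. For a large fixed $L$, every such window therefore contains a closed DoS-free interval of length $\ell$. In particular, $\theta'-\theta\le L$ for all packets.

Call a packet \emph{fast} if $\delta<\epsilon$. We use two facts repeatedly.
\begin{itemize}
\item[(F1)] For each $\delta_0>0$, the sum of the norms of the plans of all packets with $\delta\ge\delta_0$ is bounded. Indeed, $(X_j,V_j)$ is stable and the last term of \eqref{eq:plan} vanishes after $\theta+L+1$. Each such plan is thus at most $C(\delta_0)e^{-\alpha(t-\theta)}$ for a fixed $\alpha>0$, and the release times of one agent's packets of this kind are at least $\delta_0$ apart.
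\item[(F2)] A fast packet of agent $j$ satisfies $\delta^{-1/2}\le\gamma\max_{[\theta-\epsilon-h,\theta]}\|z_j\|$. This follows from $\delta^{1/2}=\|\int_{\theta-\delta}^\theta w_j\|$ and \eqref{eq:unc}.
\end{itemize}
By (F1) and the bound on $\tilde x$, it suffices to bound all widths away from zero.

\pt{Subpart 1.2 - Reduction to one step} We use induction along the certificate. Let $(U,T)$ be one of its steps, put $D=T\setminus U$, and assume that the widths of the agents in $U$ are bounded below. By (F2), it suffices to bound $z_i$ for $i\in D$.

If $j\notin T$, both tests of $j$ require decoupling from a superset of $T$. Then $Z_TX_j=Z_TY_j=Z_TM_j=0$, so the plans of $j$ do not affect these $z_i$. If $j\in D$, then $Z_TX_j$ is polynomial, so a plan of $j$ has $Z_T\chi=0$ outside $[\theta,\theta'+\delta]$. We call the packet \emph{alive} on this interval. By (F1), for $i\in D$,
\begin{equation}\label{eq:zi}
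z_i(t)=(\text{a bounded term})+\sum Z_i\chi(t),
\end{equation}
where the sum is over the fast packets of agents in $D$ that are alive at $t$.

Call a time $t$ \emph{$\kappa$-regular} if $\|z_i\|\le\kappa$ on $[t-h-\epsilon,t]$ for all $i\in D$, and all packets of agents in $D$ alive at $t$ have width at least $1/\kappa$. We will prove two claims.
\begin{itemize}
\item[(A)] There is $\kappa_*$ such that $a+\ell$ is $\kappa_*$-regular whenever $[a,a+\ell]$ is DoS-free.
\item[(B)] For each $\kappa$, there is $\kappa'$ with the following property. If $t_0$ is $\kappa$-regular, $0<t_1-t_0\le L$, and $(t_0,t_1)$ is either DoS-free or contained in $\Xi$, then $t_1$ is $\kappa'$-regular.
\end{itemize}
For (B), put $\mu_i(t)=\max_{[t_0-h-\epsilon,t]}\|z_i\|$. Packets released up to $t_0$ contribute a bounded amount to \eqref{eq:zi} on $[t_0,t_1]$, by regularity and (F1). Fast packets of $j$ released in $(t_0,t]$ have $\delta^{-1/2}\le\gamma\mu_j(t)$. It is therefore enough to bound all $\mu_i(t_1)$ in terms of $\kappa$.

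\pt{Subpart 1.3 - DoS-free intervals} Let $j_1,\dots,j_m$ be the listing of the C-step $(U,T)$. A packet of $j_r$ released outside $\Xi$ has $\chi=X_{j_r}(\partial)\hat w$, so it does not affect $z_{j_1},\dots,z_{j_r}$.

In the DoS-free case of (B), $\mu_{j_1}(t_1)$ is therefore bounded. This bounds the widths of the new packets of $j_1$ from below. By (F1), $\mu_{j_2}(t_1)$ is bounded, and so on.

For (A), put $a_r=a+t_{dos}+\epsilon+(r-1)(h+2\epsilon)$. A fast packet released before $a$ is delivered by $a+t_{dos}$ and is no longer alive at $a_1$. We show by induction on $r$ that $z_{j_r}$ is bounded on $[a_r,a+\ell]$.

On that interval, the only packets in \eqref{eq:zi} that affect $z_{j_r}$ come from agents $j_{r'}$ with $r'<r$. They were released after $a_r-\epsilon\ge a_{r'}+h+\epsilon$. By (F2) and the induction hypothesis, their widths are bounded below, and (F1) completes the induction. Since $a+\ell\ge a_{m+1}$, the same width bounds apply to the fast packets alive at $a+\ell$. None of these bounds depends on the run before $a$, so (A) follows.

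\pt{Subpart 1.4 - DoS intervals} Let $(t_0,t_1)\subseteq\Xi$. Every packet released in this interval has $\chi=Y_j(\partial)\hat w$ up to $t_1$. We use induction along the P-steps that subdivide $(U,T)$. Let $(W,W')$ be one of them, and assume that $\mu_j(t_1)$ is bounded for $j\in W\setminus U$.

Fix $i\in W'\setminus W$. New packets from $W\setminus U$ contribute a bounded amount to $z_i$, by (F1) and (F2). New packets from $T\setminus W'$ contribute nothing, by their P-tests. For $j\in W'\setminus W$, let $v_j$ be the sum of the new fast pulses of $j$. By \eqref{eq:dyadic},
\[
\|v_j(t)\|\le C\gamma\mu_j(t).
\]
These pulses contribute $Z_iY_j(\partial)v_j$. The matrix $Z_iY_j$ is proper, and it is strictly proper unless $j$ precedes $i$ in the listing of the P-step, which we write as $j\prec i$. Thus, on $[t_0,t_1]$,
\[
\mu_i(t)\le C+C\sum_{j\prec i}\mu_j(t)+C\int_{t_0}^t\sum_{j\in W'\setminus W}\mu_j(s)\,ds ,
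\]
where $C$ may depend on $\kappa$. Substitution in the order of the listing removes the middle term. Gronwall's inequality then bounds $\mu_i(t_1)$ for all $i\in W'\setminus W$. This completes (B).

\pt{Subpart 1.5 - All times} Enlarge $\kappa_*$ so that time $0$ is $\kappa_*$-regular. By (A), every time $t$ is at most $L$ later than a $\kappa_*$-regular time. By Feature 1, the interval between them splits into at most $2(\pi_f+L/\tau_f)+2$ pieces covered by (B). Hence, $z_i$ is bounded for $i\in D$. The induction is complete, and undoing the scaling gives \eqref{eq:goal}.

\pt{Part 2} Part 1 bounds all widths from below, and each inter-event time is at least the width of the packet that ends it. Retransmissions occur only at multiples of $t_{dos}$, so they cannot accumulate either.

\pt{Part 3} We return to the unscaled signals and fix $\sigma$, $h$, and $\D$ as in the statement. In this part,
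\[
L=\max\{h,\;N\tau_f,\;\pi_d\tau_d\}.
\]

\pt{Subpart 3.1 - An obstruction} We name two ways in which a step $(U,S)$ can be blocked.
\begin{itemize}
\item It is \emph{C-blocked in $T\supseteq S$} if $\TC_j(S,T)$ fails for all $j\in S\setminus U$.
\item It is \emph{P-blocked} if there is a chain $U=W_0\subsetneq\dots\subsetneq W_p=S$ such that $\TP_j(W_{r-1},W_r,S)$ fails for all $r$ and all $j\in W_r\setminus W_{r-1}$.
\end{itemize}
An \emph{obstruction} is a chain $\emptyset=U_0\subsetneq\dots\subsetneq U_l=T$, with $l\ge1$, each step of which is C-blocked in $T$ or P-blocked. The following search returns a certificate or an obstruction.

To \emph{peel} a step $(U,T)$, start from $S=T$ and keep deleting from $S$ an agent $j\in S\setminus U$ that passes the current test. This test is $\TC_j(S,T)$ for C-peeling and $\TP_j(U,S,T)$ for P-peeling. If $S$ reaches $U$, the reversed order of deletion is a valid listing. Otherwise, peeling is stuck at some $S\supsetneq U$ where all remaining tests fail. This takes $O(N^2)$ tests.

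To \emph{subdivide} a step $(U,T)$, start from $(W,T')=(U,T)$ and repeatedly P-peel $(W,T')$. On success, record this P-step and replace $(W,T')$ by $(U,W)$. If peeling is stuck at $S$, replace $W$ by $S$. After $O(N^2)$ peelings, either $T'=U$ and we have a chain of P-steps, or $W=T'\ne U$ and $(U,T')$ is P-blocked.

Finally, start from $(U,T)=(\emptyset,\V)$, and repeatedly try to C-peel and to subdivide $(U,T)$. If both succeed, record this resilient step and replace $(U,T)$ by $(\emptyset,U)$. Otherwise, we obtain a blocked step $(U,S)$ with $S\subseteq T$, and we replace $U$ by $S$. After $O(N^2)$ rounds, either $T=\emptyset$ and we have a certificate, or $U=T\neq\emptyset$ and we have an obstruction.

It remains to show that an obstruction yields $\gamma_0$. Together with Part 1, this also shows that an obstruction and a certificate cannot coexist, so the search decides the question.

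\pt{Subpart 3.2 - An algebraic alternative} Let $\nu$ be the order of vanishing at a point $\lambda\in\mathbb C\cup\{\infty\}$. For a vector, take the minimum over its entries, with $\nu(0)=+\infty$. Let $F$ and $G$ be matrices and $b$ a vector over $\mathbb C(s)$. We claim that, if no $X$ satisfies $FX=b$ and $\nu(GX)\ge0$, then there are polynomial rows $q$ and $g$ with
\begin{equation}\label{eq:alt}
qF=gG,\qquad \nu(qb)<\nu(g).
\end{equation}
Rational rows suffice, since denominators can be cleared. If $FX=b$ has no solution, take $g=0$ and $q$ with $qF=0\ne qb$. Otherwise, let $FX_0=b$ and $\mathcal K=G\ker F\subseteq\mathbb C(s)^m$.

The ring $\mathcal O=\{f:\nu(f)\ge0\}$ is a principal ideal domain. The module $\mathcal O^m/(\mathcal K\cap\mathcal O^m)$ is torsion-free, hence free. So there is a surjective matrix $\Gamma:\mathcal O^m\to\mathcal O^{m'}$ whose kernel over $\mathbb C(s)$ is $\mathcal K$. If $\Gamma GX_0$ were in $\mathcal O^{m'}$, then $GX_0+\mathcal K$ would meet $\mathcal O^m$, contrary to the hypothesis. Some row $g$ of $\Gamma$ therefore has $\nu(gGX_0)<0\le\nu(g)$. Since $gG$ vanishes on $\ker F$, it equals $qF$ for some $q$, and $qb=gGX_0$. This proves the claim.

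We apply it as follows. The tests can be solved column by column, and a complex solution gives a real one by averaging with its conjugate. A failed test thus fails over $\mathbb C(s)$ for one column $E_j\mathbf e$, where $\mathbf e$ is a coordinate vector. Restrict all matrices to the relevant set $R\in\{R_j,R_j^p\}$, and let $B^\perp$ have kernel $\mathrm{im}\,B$. If $J$ is the set on which the test demands $Z_JX=0$, put
\[
F=\begin{bmatrix}B^\perp(sI-A)\\ Z_J\end{bmatrix},\qquad b=\begin{bmatrix}B^\perp E_j\mathbf e\\0\end{bmatrix}.
\]
Any solution of $FX=b$ gives a column of a response, with $V=B^+((sI-A)X-E_j\mathbf e)$ and $B^+$ the pseudoinverse.

A \emph{probe} is a scalar signal $v$ with $|v|\le1$ and support in $[0,h]$. A \emph{motion on $R$} driven by $v$ is a locally absolutely continuous $\xi$ that vanishes for $t\le0$, has zero blocks outside $R$, and satisfies $\dot\xi-A\xi-E_j\mathbf ev\in\mathrm{im}\,B$. Write $q=(q_1,q_2)$ and $\beta=qb$. By \eqref{eq:alt}, every motion satisfies $\beta(\partial)v+q_2(\partial)Z_J\xi=g(\partial)G(\partial)\xi$ in the sense of distributions. For smooth, compactly supported $\phi$, this means
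\begin{equation}\label{eq:weak}
\int[\beta(-\partial)\phi]\,v+\int[q_2(-\partial)\phi]\,Z_J\xi=\int[(gG)(-\partial)\phi]\,\xi .
\end{equation}

\pt{Subpart 3.3 - A failed C-test} Suppose that $\TC_j(S,T)$ fails. We find a probe and $c>0$ such that every motion on $R_j$ with $\xi=O(e^{-\sigma t})$ satisfies
\begin{equation}\label{eq:Cfail}
e^{\sigma t}\|Z_i\xi(t)\|\ge c\quad\text{for some } (i,t)\in \big(S\times(0,\infty)\big)\cup\big(T\times[L,\infty)\big).
\end{equation}
Take $J=S$. Consider the polynomials $f$ for which $FX=fb$ has a stable solution with $Z_TX$ polynomial. They form a proper ideal of $\mathbb C[s]$, so they have a common zero $\lambda$. Put $G=I$ if $\mathrm{Re}\,\lambda\ge0$, and $G=Z_T$ otherwise.

No solution of $FX=b$ has $GX$ regular at $\lambda$. Otherwise, the polynomial that clears the poles of $X$ other than $\lambda$ would belong to the ideal and be nonzero at $\lambda$. Hence, \eqref{eq:alt} holds at $\lambda$.

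Put $r=\nu(\beta)$. Differentiating $f(-\partial)e^{-\lambda t}=f(\lambda)e^{-\lambda t}$ with respect to $\lambda$ gives
\[
\beta(-\partial)[t^re^{-\lambda t}]=(-1)^r\beta^{(r)}(\lambda)e^{-\lambda t},\qquad g(-\partial)[t^re^{-\lambda t}]=0.
\]
Let $v$ be the indicator of $[0,h']$, with $h'\le h$ chosen so that $\int_0^{h'}e^{-\lambda t}dt\ne0$. For $L'\ge L$, let $\phi$ be $t^re^{-\lambda t}$ times a cutoff that equals one on $[-1,L']$ and vanishes outside $[-2,L'+1]$, with transitions of fixed shape. The first integral in \eqref{eq:weak} is a nonzero constant. The right side involves only $G\xi$ on $[L',L'+1]$.

If $\mathrm{Re}\,\lambda<0$, take $L'=L$, and \eqref{eq:Cfail} follows. If $\mathrm{Re}\,\lambda\ge0$, let $L'\to\infty$. The right side tends to zero, and the second integral is at most $C\sup_te^{\sigma t}\|Z_S\xi(t)\|$ in modulus. Again \eqref{eq:Cfail} follows.

\pt{Subpart 3.4 - A failed P-test} Suppose that $\TP_j(U,S,T)$ fails. We find $c>0$ and an integer $k\ge1$ with the following property. For every small $\tau>0$, there is a probe such that every motion on $R_j^p$, defined up to time $\tau$, satisfies at some $t\in(0,\tau]$ one of
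\begin{equation}\label{eq:Pfail}
\max_{i\in U}\|Z_i\xi(t)\|\ge c\tau^k,\qquad
\max_{i\in S}\|Z_i\xi(t)\|\ge c,\qquad
\max_{i\in T}\|Z_i\xi(t)\|\ge c/\tau .
\end{equation}
Use \eqref{eq:alt} with $J=U$, $\lambda=\infty$, and $G=\mathrm{col}(sZ_S,Z_T)$. Then $d=\deg\beta>\deg g$. Take $\phi(t)=\varphi(t/\tau)$ and $v(t)=\mathrm{sign}\,\varphi^{(d)}(t/\tau)$. For small $\tau$, the first integral in \eqref{eq:weak} has modulus at least $c_1\tau^{1-d}$ with $c_1>0$. Bounding the other integrals, with maxima over $[0,\tau]$, gives
\[
c_1\tau^{1-d}\le C\big(\tau^{1-k}\max\|Z_U\xi\|+\tau^{1-d}\max\|Z_S\xi\|+\tau^{2-d}\max\|Z_T\xi\|\big)
\]
for $k=\max\{1,\deg q_2\}$. Since $d\ge0$, this implies \eqref{eq:Pfail}.

\pt{Subpart 3.5 - Amplifying a signal} Fix an obstruction $U_0\subsetneq\dots\subsetneq U_l=T$. Choose $c$, $k$, and $\tau_0\le\min\{1,h,\pi_d/(2N)\}$ so that Subparts 3.3 and 3.4 hold for all of its failed tests and all $\tau\le\tau_0$. Put
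\[
\gamma_0=\frac{2^{(k+1)^N}}{c\,\tau_0^k},
\]
and suppose that some protocol has rate $\sigma$ for $(\gamma_0,h,\D)$.

We have $Z_T\ne0$. Otherwise, the local response $X=(sI-A-BK)^{-1}E_j$, with $K$ block diagonal and stabilizing, would pass every test in the obstruction. Fix $x(0)$ with $Z_Tx(0)\ne0$.

A \emph{position} is an admissible run up to a time $t$, together with an agent $j\in T$ such that $z_j(t)\ne0$. Its \emph{size} is $e^{\sigma t}\|z_j(t)\|$. Such a run can be continued with $w=0$ and no attacks, so \eqref{eq:goal} bounds the sizes of all positions.

From a position, consider two continuations $x^\pm$ with the same attacks, with
\[
w_j(t+s)=\pm\gamma_0\|z_j(t)\|\,\mathbf e\,v(s),
\]
and with all other couplings zero after $t$. Both satisfy \eqref{eq:unc}, because the probe is supported in $[0,h]$. Put
\[
\xi(s)=\frac{x^+(t+s)-x^-(t+s)}{2\gamma_0\|z_j(t)\|}.
\]
The agents outside $R_j$ have the same couplings in both runs and receive no message from $R_j$. They behave identically, so $\xi$ is a motion on $R_j$. If $[t,t+\tau)\subseteq\Xi$, the same argument shows that $\xi$ is a motion on $R_j^p$ up to time $\tau$. For any $i$ and $s$, one of the two runs has
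\begin{equation}\label{eq:pm}
\|z_i(t+s)\|\ge\gamma_0\|z_j(t)\|\,\|Z_i\xi(s)\|.
\end{equation}
We cut that run at $t+s$ to obtain a new position. By causality, the planned couplings and attacks after $t+s$ can be discarded.

Let the current position have size $m$, and let $(U,S)$ be the step of the obstruction with $j\in S\setminus U$. There are two cases.
\begin{enumerate}
\item \emph{The step is C-blocked in $T$.} Continue with no attack. Both runs obey \eqref{eq:goal}, so \eqref{eq:Cfail} applies. By \eqref{eq:pm}, we obtain a position of size at least $c\gamma_0m\ge2m$. Either its agent is in $S$, or it is reached after a DoS-free time of at least $L$. In the latter case, we call the move \emph{long}.

\item \emph{The step is P-blocked}, with chain $U=W_0\subsetneq\dots\subsetneq W_p=S$. We show that one attack of length at most $2\tau_0$ leads to a position of size at least $2m$ whose agent is in $U$. The \emph{rank} of an agent in $S$ is the least $r$ such that $W_r$ contains it. Put
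\[
\zeta_r=(k+1)^{p-r},\qquad \alpha_r=\zeta_0+1-\zeta_r .
\]
Then
\begin{equation}\label{eq:exp}
1=\alpha_0<\dots<\alpha_p\le(k+1)^N,\qquad \alpha_r-k\zeta_r=\alpha_{r-1},\qquad \alpha_r+\zeta_r>\alpha_p .
\end{equation}
Start an attack and probe repeatedly. We maintain the following invariant: after $n$ probes, the position has size at least $2^{n\alpha_r}m$, where $r$ is the rank of its agent. It holds for $n=0$.

If $r\ge1$, use the probe of Subpart 3.4 for the sets $(W_{r-1},W_r,S)$, with $\tau=\tau_02^{-n\zeta_r}$. By \eqref{eq:pm} and \eqref{eq:exp}, the three alternatives in \eqref{eq:Pfail} give a new agent in $W_{r-1}$, $W_r$, or $S$, with respective sizes at least
\[
c\gamma_0\tau_0^k\,2^{n\alpha_{r-1}}m,\qquad c\gamma_0\,2^{n\alpha_r}m,\qquad c\gamma_0\,2^{n\alpha_p}m .
\]
By the choice of $\gamma_0$, the size is in each case at least $2^{(n+1)\alpha_{r'}}m$, where $r'$ is the new rank. The invariant is preserved.

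The elapsed time never exceeds $\sum_n\tau_02^{-n}=2\tau_0$. Since sizes are bounded, rank zero is reached after finitely many probes. We end the attack at that time.
\end{enumerate}

\pt{Subpart 3.6 - The whole attack} Start at time $0$ and repeat these moves. We check that the attacks belong to $\D$ at every stage, including during case~2. The \emph{level} of a position is the least $r$ such that $U_r$ contains its agent. Only a long move can raise the level, and every completed attack lowers it.

Thus, the attacks form groups of at most $N$. Each group has total duration at most $2N\tau_0\le\pi_d$, and groups are separated by DoS-free gaps of length at least $L$. An interval of length $\Delta$ meets at most $1+\Delta/L$ groups. It therefore contains at most $N+N\Delta/L\le\pi_f+\Delta/\tau_f$ attack starts, and at most $\pi_d+\Delta/\tau_d$ attacked time. Features 1 and 2 hold.

Every move at least doubles the size, which contradicts the boundedness of the sizes. This proves statement~3.

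\pt{Part 4} Take $\mathcal G_p=\mathcal G_c$. The stated listing then gives a certificate with one agent per step and $Y_j=X_j$. A run without attacks belongs to every DoS class, including one that satisfies \eqref{eq:dos}, so Part 1 applies.

Conversely, a protocol for the attack-free problem works unchanged under attacks when $\mathcal G_p=\mathcal G_c$, by ignoring the attack status. Part 3 gives a certificate. Joining the listings of its C-steps gives the stated listing.
\end{proof}

\begin{remark}[A control layer that is needed, but only occasionally]
Consider nonminimum-phase agents with unmatched couplings:
\begin{equation}\label{eq:nmp}
\dot\eta_i=\lambda_i\eta_i+y_i+w_i,\qquad \dot y_i=u_i,\qquad \lambda_i>0,
\end{equation}
and let $z=\mathcal A_ay$. A certificate exists if and only if $\V$ has a listing with the following property. For each $j=j_r$, some $v\in\mathbb R^N$ supported in $R_j$ satisfies
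\[
v_j=1,\qquad v_i=0\ \text{ if } i\ne j \text{ and }\lambda_i=\lambda_j,\qquad (\mathcal A_av)_i=0\ \text{ for } i\in S_r .
\]
Indeed, a response of $j$ obeys $(s-\lambda_j)\eta_j=y_j+1$ and $(s-\lambda_i)\eta_i=y_i$ for $i\ne j$. A stable response that passes the C-test gives $v=-y(\lambda_j)$. Conversely, take $y=f(s)v$, where the polynomial $f$ equals $-1$ at $\lambda_j$ and vanishes at every $\lambda_i\ne\lambda_j$. The response with $y=0$ passes every P-test.

Now let $\mathcal A_a$ be the Laplacian of a connected graph with $N\ge2$. The last listed agent must use $v=\mathbf 1$. If the $\lambda_i$ are distinct, one unprotected directed ring gives a certificate, whereas an empty control layer does not. If the agents are identical, no control layer gives one.
\end{remark}

\begin{remark}[A control layer that cannot be interrupted]
Let
\[
\dot x_1=-x_1+w_1,\quad \dot x_2=u_2+w_2,\quad \dot x_3=-x_3+w_3,\qquad z_1=x_3,\quad z_2=0,\quad z_3=x_1-x_2 .
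\]
With a link from agent 1 to agent 2, the listing $2,3,1$ satisfies statement~4, because agent 2 can copy $x_1$. If no link is protected, however, $\emptyset\subsetneq\{3\}\subsetneq\{1,3\}$ is an obstruction for every $\mathcal G_c$. Every response of agent 3 has $z_1=1/(s+1)$, which is not polynomial, and the local response of agent 1 has $z_3\ne0$. Protecting that one link restores a certificate.
\end{remark}

\begin{remark}[Statement 3 is false for $h=0$]
Take two agents with no links:
\[
\dot\eta_1=\eta_1+y_1+w_1,\quad \dot\eta_2=-\eta_2+w_2,\quad \dot y_i=u_i,\qquad z_1=\eta_2,\quad z_2=y_1-y_2 .
\]
Both tests $\TC_j(\V,\V)$ fail, so there is no certificate. Nevertheless, for $h=0$ and any given $\gamma$, the following protocol has rate $1/2$. Both agents steer $y_i$ to zero during $[0,1]$. On $[k,k+1]$, $k\ge1$, they apply
\[
y_1=n_ke^{-k/2}\varphi(t-k),\qquad y_2=\hat n(t)e^{-k/2}\varphi(t-k).
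\]
Here $n_k$ is an integer nearest to the value that would give $\eta_1(k+1)=0$ if $w_1=0$.

Agent 2 guesses $n_k$ by letting $\hat n$ run through $0,1,-1,2,-2,\dots$. It holds its $m$th guess until the integral of $|w_2|$ over the hold reaches $2^{-m}e^{-k/2}$. It then moves linearly to the next guess in time $\varepsilon2^{-m}$. The correct guess is never abandoned, since it makes $w_2=0$. Therefore,
\[
\int_k^{k+1}|w_2|\le e^{-k/2}\big(1+C\gamma\varepsilon(1+|n_k|)\big),\qquad
|n_{k+1}|\le C_0+C\gamma^2\varepsilon\max_{l\le k}|n_l|,
\]
where $C$ is absolute and $C_0$ depends on $\gamma$ and $x(0)$. The second bound follows from the first, the equation for $\eta_2$, and $|w_1|\le\gamma|\eta_2|$. For small $\varepsilon$, the $n_k$ are bounded and \eqref{eq:goal} holds with $\sigma=1/2$. Here the coupling itself serves as a communication channel. By Theorem~\ref{thm}, no protocol achieves this for every $\gamma$ once the delay bound is positive.
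\end{remark}

\end{document}
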